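# How Many Independent Samples Can a Variogram Certify? Minimax Bounds for Classification under Two-Point Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ image that is $\beta$-mixing with range $r$ is worth about $N=n^2/r^2$ independent samples to a classifier. In practice $r$ is read off a variogram, which describes only two pixels at a time. How much of the guarantee follows from two-point information alone? For an image with $d\ge2$ spectral bands, we show that the effective sample size is $\Theta(N^{2/(d+1)})$. Linear classifiers, quadratic discriminants and ReLU networks of fixed size have generalization error $O((\delta N)^{-1/(d+1)})$ at confidence $1-\delta$. No algorithm achieves a smaller order of excess risk, even for three-class linear classification with Gaussian features. In the hard fields, every pair of pixels has exactly the law it would have under independent $r\times r$ super-pixels. Axis-parallel trees lose only a factor $(\log N)^{2d}$ in sample size, so the answer depends on the classifier. As a consequence, spatial block holdout can be optimistic by order $N^{-1/(d+1)}$ however far apart the blocks are placed.

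## I. Introduction

To put error bars on a land cover classifier, one must decide how many pixels count as independent. The usual tool is the variogram, which gives a range $r$ beyond which two pixels are nearly uncorrelated. Young [1] recently gave this practice a learning-theoretic basis. For a $\beta$-mixing field of range $r$, the effective sample size is $n^2/r^2$ up to logarithms, whatever the VC class, and [1] recommends estimating $r$ by a variogram and separating validation folds accordingly. The assumption and the measurement differ, however. Mixing constrains the joint law of arbitrarily large sets of pixels, while a variogram concerns pairs. It is natural to ask whether the theorem can be improved so that it assumes only what is measured.

Existing VC bounds for dependent data do not answer this. Blocking [2] and the bounds under Dobrushin's condition [3], [4] constrain the full joint law, and ergodicity gives convergence with no rate [5]. Pairwise independence is known to be too weak for the central limit theorem [6] and for Khintchine's inequality [7], but those results concern a single sum. Covariance bounds do control distribution functions, by the Rademacher–Menshov argument [8], [9], and Wasserstein distances [10]. The closest upper bound we know is that of Lubotzky, Phillips and Sarnak [11]. They pass from an $L^2$ estimate to a spherical cap discrepancy of $N^{-1/3}$, up to logarithms, for the uniform measure on $S^2$. We know of no earlier distribution-free version or matching lower bound for learning.

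We determine the rate. Our contributions are an upper bound for all classifiers with algebraic boundaries of bounded complexity, and a minimax lower bound that matches it in $n$, $r$ and $\delta$ with no logarithmic gap. The exponent is set by the number of bands and not by the VC dimension. We also find the exact uniform convergence rate for axis-parallel trees, and show that spatial cross-validation does not recover the loss. None of this contradicts the bound of [1] under mixing. It measures how much of that bound a variogram can support.

## II. Setup

Let $Z_s=(X_s,Y_s)$, $s\in\mathbb Z^2$, be a strictly stationary field with $X_s\in\mathbb R^d$, $d\ge2$, and $Y_s\in\{1,\dots,K\}$. It is observed on $\Lambda_n=\{1,\dots,n\}^2$. Write $P$ for the law of one pixel and $P_n$ for the empirical law on $\Lambda_n$. With $\ell_h(x,y)=\mathbf 1[h(x)\ne y]$, the true and empirical risks are $R(h)=P\ell_h$ and $\hat R(h)=P_n\ell_h$. An error rate $\epsilon$ corresponds to an effective sample size $n_{\rm eff}=\epsilon^{-2}$.

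**Definition 1 (Two-point range).** Let $\rho(v)=\sup_{f,g}|\mathrm{Corr}(f(Z_0),g(Z_v))|$. For $r\ge1$, the field belongs to $\mathcal P(r)$ if $\sum_{v\in\mathbb Z^2}\rho(v)\le r^2$. We put $N=n^2/r^2$.

This controls the variogram of every function of a pixel at once, including every spectral index and the loss of every fixed classifier. Summing covariances gives
$$\mathrm{Var}(P_nf)\le \mathrm{Var}_P(f)/N\qquad\text{for all }f\in L^2(P).\tag{1}$$
Exponential decay of $\rho$ at scale $r$ gives two-point range $O(r)$, which covers the Gaussian fields simulated in [1]. Directional scales $r_1,r_2\ge1$ give range $O(\sqrt{r_1r_2})$, so anisotropy needs no separate treatment.

**Definition 2 (Pairwise super-pixel field).** For an integer $r$, this is a stationary field that is constant on the cells of an $r\times r$ grid with uniformly random phase. Given the phase, the cell values are pairwise independent and each has law $P$.

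Two pixels at lag $v$ share a cell with probability $p_v=\prod_{i=1}^2(1-|v_i|/r)_+$, and otherwise they are independent. Hence $\rho(v)\le p_v$. Since $\sum_vp_v=r^2$, the field lies in $\mathcal P(r)$. Its two-pixel laws are exactly those of the super-pixel model of [1], where the cells are mutually independent.

**Definition 3 (Polynomial class).** A class $\mathcal H$ has complexity $L$ if each $h\in\mathcal H$ is a function of $\mathbf 1[p_1\ge0],\dots,\mathbf 1[p_L\ge0]$, for polynomials $p_i$ of degree at most $L$ that may depend on $h$.

Examples are linear classifiers (the argmax of $K$ affine scores), quadratic discriminants, and oblique trees and ReLU networks of fixed size. Constants $c,C$ depend only on $d,K,L$ unless stated otherwise.

## III. Upper Bound

Second moments are too weak for a union bound over classifiers, so we chain over the feature space. The classifier with the largest deviation is random, but its law is not. We cut the feature space into fixed cells that this classifier rarely splits, and apply (1) to each cell. Multiscale decompositions of this type are familiar in range counting, for example in [12].

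We use Guth's partitioning theorem [13, Theorem 0.3]. Let $\Gamma$ be a finite set of $(d-1)$-dimensional varieties in $\mathbb R^d$, each defined by one equation of bounded degree. For every $D\ge1$ there is a nonzero polynomial $F$ of degree at most $D$ such that each component of $\{F\ne0\}$ meets at most $C|\Gamma|/D$ of them. By the Milnor–Thom bound, there are at most $CD^d$ components.

**Lemma 1 (Partition).** *Let $\mu$ be a distribution on finitely many classifiers of complexity $L$, defined by nonzero polynomials. Let $\Omega$ be the set where none of these polynomials vanishes. For each $j\ge0$ there is a Borel partition of $\Omega$ into at most $C2^{jd}$ cells such that every cell $O$ satisfies*
$$\mu\{h: h\text{ is not constant on }O\}\le C2^{-j}.$$

*Proof.* Suppose there are $m$ classifiers. For each $h$, take $\lceil m\mu(h)\rceil$ copies of the zero set of the product of its polynomials. Add a different generic hyperplane to each copy, so that the copies are distinct and have dimension $d-1$. There are at most $2m$ in all.

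Apply Guth's theorem with $D=2^j$. Each component meets the zero sets of classifiers of total $\mu$-mass at most $2C2^{-j}$. The closures of the components cover $\mathbb R^d$, so we may assign each point of $\Omega$ to the first closure containing it. If a component avoids the zero set of $h$, then each polynomial of $h$ has constant sign on it. By continuity, the same holds on the corresponding cell. ∎

**Lemma 2 (Second-moment chaining).** *Let $Q$ be a random probability measure, and suppose that $\Delta=Q-P$ satisfies $\mathbb E\,\Delta(A)^2\le P(A)/N$ for every Borel set $A$. If $\mathcal H$ has complexity $L$, then*
$$\mathbb E\sup_{h\in\mathcal H}|\Delta\ell_h|\le CN^{-1/(d+1)}.$$

*Proof.* We may assume that $N\ge1$ and that $\mathcal H$ contains all classifiers of complexity $L$. For each rational polynomial $q$ and each $k\ge1$, fix $c_{q,k}\in[1/k,2/k]$ such that $\{q+c_{q,k}=0\}$ is $P$-null. If the coefficients of $q_k$ are within $k^{-2}$ of those of $p$, then $\mathbf 1[q_k+c_{q_k,k}\ge0]\to\mathbf 1[p\ge0]$ pointwise. The supremum can therefore be taken over a countable class with null zero sets. By monotone convergence, we may take that class to be finite.

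Let $\hat h$ attain the supremum, and apply Lemma 1 to its law at levels $0,\dots,J$. The set $\Omega$ has full measure under $P$, and almost surely under $Q$. Choose a representative point in every cell. Let $\pi_Jx$ represent the level-$J$ cell of $x$, and recursively let $\pi_{j-1}x$ represent the level-$(j-1)$ cell of $\pi_jx$.

For each $j$, the sets $A_{j,z,y}=\{x:\pi_jx=z\}\times\{y\}$ are deterministic and disjoint, and there are at most $C2^{jd}$ of them. For any events $F_z$ of probability at most $C2^{-j}$, two applications of Cauchy–Schwarz give
$$\mathbb E\sum_{z,y}\mathbf 1_{F_z}|\Delta(A_{j,z,y})|\le\sum_{z,y}\sqrt{\frac{C2^{-j}P(A_{j,z,y})}{N}}\le C'\sqrt{\frac{2^{j(d-1)}}{N}}.\tag{2}$$

Put $f_j(x,y)=\ell_{\hat h}(\pi_jx,y)$, so that
$$\ell_{\hat h}=f_0+\sum_{j=1}^J(f_j-f_{j-1})+(\ell_{\hat h}-f_J).$$
The first term is covered by (2) with $j=0$. The increment $f_j-f_{j-1}$ is bounded by one and constant on $A_{j,z,y}$. It vanishes there unless $\hat h$ splits the level-$(j-1)$ cell containing $z$, so (2) covers it too.

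The last term vanishes outside the union $U$ of the level-$J$ cells split by $\hat h$. Its contribution is at most $P(U)+Q(U)=2P(U)+\Delta(U)$. Lemma 1 gives $\mathbb EP(U)\le C2^{-J}$, and (2) bounds $\mathbb E|\Delta(U)|$. Since $d\ge2$, the sum over levels is geometric, and
$$\mathbb E|\Delta\ell_{\hat h}|\le C\big(2^{-J}+2^{J(d-1)/2}N^{-1/2}\big).$$
Choose $2^J$ within a factor of two of $N^{1/(d+1)}$. ∎

**Theorem 1 (Upper bound).** *Let $\mathcal H$ have complexity $L$. For every field in $\mathcal P(r)$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}|R(h)-\hat R(h)|\le C\Big(\frac{r^2}{\delta n^2}\Big)^{1/(d+1)}.$$
*The excess risk of empirical risk minimization is at most twice this bound.*

*Proof.* Suppose the event $B$ that the supremum exceeds $t$ has probability greater than $\delta$. By (1),
$$\mathbb E[(P_n(A)-P(A))^2\mid B]\le P(A)/(\delta N).$$
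Lemma 2, applied to the conditional law of $P_n$, gives $t<C(\delta N)^{-1/(d+1)}$. ∎

## IV. Lower Bound

We place the signal in a slab of width $w$ in feature space, and then add a second, spurious slab to the labels of the whole image. The learner sees both and cannot tell which is real. There are about $w^{-d}$ nearly orthogonal slabs, each of mass about $w$, so a random one contributes covariance of order only $w^{d+1}$. Once this is below $1/N$, it can be cancelled exactly.

The first lemma performs the cancellation. Restoring limited independence by mixing in a correcting distribution is an idea used in [14]. Our correction uses Krivine's sine transform [15].

**Lemma 3 (Planting).** *Let $X_1,\dots,X_M$ be i.i.d. with law $\nu$. Let $\phi$ be a random function, $\sigma$ a fair sign, and $\mathcal D$ an event of probability $p\in(0,1)$, all independent of one another and of the $X_i$. Suppose that*
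$$\mathbb E\phi(x)^2\le\kappa\ \text{ for all }x,\qquad \mathbb E\langle\phi,f\rangle^2\le\lambda\|f\|^2\ \text{ for all }f\in L^2(\nu),$$
$$\frac p{1-p}\big(M\lambda+\kappa\log 2M\big)\le\frac1{1600}.\tag{3}$$
*Then there are signs $\varepsilon_1,\dots,\varepsilon_M$, and an event $\mathcal G$ of probability at least $0.99$ determined by the $X_i$, with the following properties.*

*(a) The pairs $(X_i,\varepsilon_i)$ are pairwise independent, and each $\varepsilon_i$ is a fair sign independent of $X_i$.*

*(b) On $\mathcal D\cap\mathcal G\cap\{\max_i|\phi(X_i)|\le1\}$, given the features, $\phi$ and $\sigma$, the signs are independent with means $\sigma\phi(X_i)$.*

*Proof.* Regard $v_i=\phi(X_i)$ as a vector in $L^2$ of the law of $\phi$, and let $G$ be the Gram matrix of these vectors. Then $\|G\|=\|\sum_iv_i\otimes v_i\|$ and $\|v_i\|^2\le\kappa$. Also $\|\mathbb Ev_i\otimes v_i\|\le\lambda$, since an operator and its adjoint have the same norm.

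For symmetric matrices $A_i$ of order at most $M$ and independent fair signs $e_i$, the matrix Khintchine inequality [16, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum_ie_iA_i\Big\|\le\Big(2\log(2M)\Big\|\sum_iA_i^2\Big\|\Big)^{1/2}.$$
Symmetrize, and apply this in the span of the $v_i$. We obtain
$$\mathbb E\|G\|\le M\lambda+2\sqrt{2\kappa\log(2M)\,\mathbb E\|G\|},$$
and hence $\mathbb E\|G\|\le2M\lambda+8\kappa\log2M$. Set $g=(1-p)/(2p)$ and $\mathcal G=\{\|G\|\le g\}$. By (3) and Markov's inequality, $\mathcal G$ has probability at least $0.99$. Outside $\mathcal G$, use independent fair signs.

Now fix features in $\mathcal G$. Put
$$V_i=\sigma\phi(X_i)\,\mathbf 1\big[\max\nolimits_k|\phi(X_k)|\le1\big],\qquad G'=\mathbb E_{\phi,\sigma}VV^\top.$$
Then $0\preceq G'\preceq G$. On $\mathcal D$, draw independent signs with means $V_i$. This gives (b).

To define the signs on $\mathcal D^c$, let $B=\pi G'/(4g)$ and $H_{ij}=\sin B_{ij}$. The $k$th entrywise power of $B$ is a principal submatrix of $B^{\otimes k}$, so its norm is at most $(\pi/4)^k$. The sine series gives $\|H\|\le\sinh(\pi/4)<1$. Since $H_{ii}\ge0$, the matrix
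$$\Sigma=I-H+\mathrm{diag}(H)$$
is positive definite with unit diagonal. Let $\varepsilon$ be the sign vector of a centered Gaussian with covariance $\Sigma$. By Sheppard's formula, distinct coordinates have correlation $\frac2\pi\arcsin\Sigma_{ij}=-G'_{ij}/(2g)$.

Given the features, the signs are therefore centered, and for $i\neq j$,
$$\mathbb E[\varepsilon_i\varepsilon_j\mid X_1,\dots,X_M]=pG'_{ij}-(1-p)\frac{G'_{ij}}{2g}=0.$$
Two centered, uncorrelated signs are independent. This proves (a). ∎

When $|\phi|\le1$, define the *ideal sample* to be i.i.d. given $(\phi,\sigma)$, with $\mathbb E[\varepsilon_i\mid X_i]=\sigma\phi(X_i)$. By (b), the two samples can be coupled to agree on $\mathcal D\cap\mathcal G$.

The functions we plant are ridge functions with vanishing moments, as in Candès's ridgelet analysis [17]. Let $T=8d^2$. Let $\Pi$ be the projection of $\mathbf 1_{[-1,1]}$ onto the polynomials of degree less than $d$ in $L^2[-T,T]$, extended by zero. The Legendre kernel of this projection is bounded by $d^2/(2T)$, so $|\Pi|\le1/8$. Put $\psi=\frac89(\mathbf 1_{[-1,1]}-\Pi)$. Then $\psi$ is supported in $[-T,T]$, is orthogonal to all polynomials of degree less than $d$, and satisfies
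$$\tfrac79\le\psi\le1\text{ on }[-1,1],\qquad|\psi|\le\tfrac19\text{ elsewhere},\qquad\int\psi^2\le2.$$

For $0<w\le1$ and $\theta=(u,b)\in S^{d-1}\times[-1,1]$, define
$$\psi_\theta(x)=\psi\Big(\frac{u\cdot x-b}{w}\Big),\qquad S_\theta=\{x:|u\cdot x-b|\le w\}.$$
Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. The normal density exceeds $1/20$ on $[-2,2]$, so $\gamma(S_\theta)\ge w/10$.

**Lemma 4 (Covariance of a random slab).** *For uniform $\theta$, all $x$ and all $f\in L^2(\gamma)$,*
$$\mathbb E\psi_\theta(x)^2\le w,\qquad\mathbb E\langle\psi_\theta,f\rangle^2\le A_dw^{d+1}\|f\|^2,$$
*where $A_d=4T^2(2\pi T)^{d-1}/|S^{d-1}|$.*

*Proof.* The first bound follows by integrating over $b$. For the second, use the Fourier kernel $e^{-2\pi i\xi t}$. The vanishing moments give $|\hat\psi(\xi)|\le2T\min\{1,(2\pi T|\xi|)^d\}$, and therefore
$$|\hat\psi(\xi)|^2\le4T^2(2\pi T|\xi|)^{d-1}.$$
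Let $F$ be $f$ times the Gaussian density, so that $\int F^2\,dx\le\|f\|^2$. The Fourier transform of $b\mapsto\langle\psi_{(u,b)},f\rangle$ is $w\hat\psi(-w\xi)\hat F(\xi u)$. Extend the integral over $b$ to $\mathbb R$, and apply Plancherel's theorem and polar coordinates:
$$\mathbb E\langle\psi_\theta,f\rangle^2\le\frac1{|S^{d-1}|}\int_{\mathbb R^d}|\hat F(\zeta)|^2\,\frac{w^2|\hat\psi(w|\zeta|)|^2}{|\zeta|^{d-1}}\,d\zeta\le A_dw^{d+1}\|f\|^2.\qquad∎$$

**Theorem 2 (Minimax lower bound).** *Let $K\ge3$, let $r$ be an integer, and suppose $1/N\le\delta\le1/10$. For every learning algorithm, possibly randomized and with arbitrary output, there is a pairwise super-pixel field whose Bayes classifier $h^*$ is linear and for which*
$$\Pr\Big[R(\hat h)-R(h^*)\ge c_d\Big(\frac{r^2}{\delta n^2}\Big)^{1/(d+1)}\Big]>\delta.$$
*The features of the super-pixels are mutually independent standard Gaussians.*

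*Proof.* Let $m=\lceil100n/r\rceil$ and $M=m^2\le101^2N$. Let $w=c(\delta N)^{-1/(d+1)}$, where $c$ is small in terms of $d$.

*Step 1: Construction.* Apply Lemma 3 with $\nu=\gamma$, $p=5\delta$, and $\phi=\psi_{\theta'}$ for a uniform $\theta'$. We have $\delta\log2M\le2+\log(\delta N)$. By Lemma 4, the left side of (3) is at most
$$10\cdot101^2A_dc^{d+1}+10(d+3)c,$$
so (3) holds for small $c$.

Fix the true parameter $\theta$. Independently for each $i$, let $U_i$ be $\varepsilon_i$ with probability $1/2$, and otherwise a fresh sign with mean $\psi_\theta(X_i)$. If $U_i=1$, set $Y_i=2$ with probability $8/15$. In all remaining cases, choose $Y_i$ uniformly from $\{1,3\}$.

These operations use separate randomness for each $i$. The pairs $(X_i,Y_i)$ are therefore pairwise independent, with a common law $P_\theta$. Under this law $\mathbb E[U\mid X]=\psi_\theta(X)/2$, classes 1 and 3 are equally likely at every $x$, and
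$$P_\theta(Y=2\mid x)-P_\theta(Y=1\mid x)=\frac{2\psi_\theta(x)-1}{10}.\tag{4}$$

*Step 2: Stationarity.* Arrange the $M$ pairs as an $m\times m$ array of $r\times r$ super-pixels. Tile $\mathbb Z^2$ with independent copies of this array, all with the same $\theta$. Shift the tiling by a uniform offset $\tau\in\{0,\dots,mr-1\}^2$, as in [1]. The result is a stationary pairwise super-pixel field.

The event $\mathcal W$ that $\Lambda_n$ lies in one tile has probability at least $(1-n/(mr))^2\ge0.98$. On $\mathcal W$, we reveal $\tau$ and all $M$ pairs of that tile to the learner.

*Step 3: Separation.* The difference (4) is at least $1/18$ on $S_\theta$ and at most $-1/18$ elsewhere. With $t=u\cdot x-b$, the affine scores $-t-w,\ 0,\ t-w$ thus define a Bayes classifier, any further classes receiving score $-1$. The excess risk of an arbitrary classifier satisfies
$$\mathcal E_\theta(h)\ge\tfrac1{18}\,\gamma\big(\{h=2\}\triangle S_\theta\big).$$

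Call $\theta,\theta'$ *separated* if $|\sin\angle(u,u')|\ge1/100$. Independent uniform parameters are separated with probability at least $0.99$. For such a pair, the joint density of $(u\cdot X,u'\cdot X)$ is at most $100/(2\pi)$. Hence $\gamma(S_\theta\cap S_{\theta'})\le64w^2\le w/20$, and $\gamma(S_\theta\triangle S_{\theta'})\ge w/10$. The triangle inequality gives
$$\max\{\mathcal E_\theta(h),\mathcal E_{\theta'}(h)\}\ge w/360\quad\text{for every }h.\tag{5}$$

*Step 4: Symmetry.* Draw $\theta$ uniformly. Consider the event that $\mathcal W$, $\mathcal D$ and $\mathcal G$ hold, $\sigma=1$, and $\theta,\theta'$ are separated. These conditions are independent, so the event has probability at least $0.96\cdot5\delta/2=2.4\delta$.

On this event, given the features and both parameters, the $U_i$ are independent with means
$$\tfrac12\big(\psi_\theta(X_i)+\psi_{\theta'}(X_i)\big).$$
The event $\mathcal G$ depends on neither parameter. The conditional law of $(\theta,\theta',\hat h)$ is therefore unchanged when $\theta$ and $\theta'$ are exchanged. By (5), $\mathcal E_\theta(\hat h)\ge w/360$ with conditional probability at least $1/2$. The failure probability averaged over $\theta$ is at least $1.2\delta$, and some fixed $\theta$ attains this. ∎

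Theorems 1 and 2 match up to constants. For every polynomial class containing the three-class linear classifiers, the effective sample size at fixed confidence is
$$n_{\rm eff}=\Theta\big((n^2/r^2)^{2/(d+1)}\big).$$

**Remark 1 (Many bands).** Since $A_d\le d^{O(d)}$, the proof allows $c_d\ge d^{-O(1)}$. Some inverse-polynomial accuracy in $d$ therefore requires $N\ge2^d$. With independent super-pixels, polynomially many suffice.

## V. Extensions to Other Settings

We now treat two classes, axis-parallel trees and heterogeneous scenes. Ranges are integers from here on.

### A. Two Classes

**Theorem 3 (Two-class lower bounds).** *Let $K=2$, and measure excess risk against the best member of $\mathcal H$. Over pairwise super-pixel fields:*

*(i) The bound of Theorem 2 holds for every algorithm when $\mathcal H$ is the class of quadratic discriminants.*

*(ii) It holds for linear classifiers when the algorithm must return a linear classifier.*

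*(iii) For linear classifiers, $d\ge3$ and large $N$, every algorithm has excess risk at least $cN^{-1/d}/\log N$ with probability greater than $1/10$ on some field.*

*Proof.* (i) In Step 1, set $Y=2$ with probability $4/5$ when $U=1$, and set $Y=1$ otherwise. The right side of (4) doubles. The Bayes classifier predicts 2 exactly when $(u\cdot x-b)^2\le w^2$, and the rest of the proof is unchanged.

(ii) Use the labels $Y=U\in\{\pm1\}$, so that $R(h)=\frac12-\frac14\langle h,\psi_\theta\rangle$. The two classifiers $\mathrm{sign}(u\cdot x-b\pm w)$ differ by $2\cdot\mathbf 1_{S_\theta}$ almost everywhere. Since $\mathcal H$ is closed under negation,
$$\sup_{h\in\mathcal H}\langle h,\psi_\theta\rangle\ge\tfrac79\gamma(S_\theta)\ge w/15.\tag{6}$$

Let $h=\mathrm{sign}(v\cdot x-t)$ with $|v|=1$. If $\theta,\theta'$ are separated, then $v$ makes an angle $\alpha$ with $\sin\alpha\ge1/200$ with one of their directions, say $u$. Writing $\Phi$ for the normal distribution function,
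$$\langle h,\psi_\theta\rangle=\int\psi\Big(\frac{z-b}w\Big)\,\Phi'(z)\Big[2\Phi\Big(\frac{z\cos\alpha-t}{\sin\alpha}\Big)-1\Big]dz.$$
The factor multiplying $\psi$ is $65$-Lipschitz, and $\int\psi=0$. Thus $|\langle h,\psi_\theta\rangle|\le130T^2w^2\le w/30$ for small $c$. The same holds for constant $h$. By (6), inequality (5) holds for all linear $h$, and Step 4 applies.

(iii) We plant many spurious slabs. Put $w=N^{-1/d}$, $k=\lceil\log N\rceil$ and $J=\lceil a/w\rceil$, where $a$ is a large absolute constant. Let $f_1,\dots,f_J$ be independent copies of $\pm\psi_\theta$, with a fair sign and uniform $\theta$.

Apply Lemma 3 with $p=1/2$ and $\phi=k^{-1}\sum_{j\ge2}f_j$. Lemma 4 gives $\kappa=Jw/k^2$ and $\lambda=JA_dw^{d+1}/k^2$, so the left side of (3) is $O(1/\log N)$. Build the field as in (ii), with $f_1/k$ in place of the true signal $\psi_\theta$.

Let $\mathcal B$ be the event that no $X_i$ lies in the supports of more than $k$ of the $f_j$. A given point lies in a given support with probability at most $Tw$. Hence $\Pr(\mathcal B^c)\le M(JTw)^k/k!\to0$. On $\mathcal B$ we have $\max_i|\phi(X_i)|\le1$.

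For every classifier $h$, Cauchy–Schwarz gives
$$\frac1J\sum_j|\langle h,f_j\rangle|\le\Xi:=\frac1J\Big(\sum_{j,l}|\langle f_j,f_l\rangle|\Big)^{1/2}.$$
By Lemma 4, $\mathbb E\,\Xi^2\le w/J+(A_dw^{d+2})^{1/2}$. Since $d\ge3$, this is at most $2w^2/a$ for large $N$. Choose $a$ so that $\Xi\le w/300$ with probability at least $0.99$. In that case, every $h$ has $\langle h,f_j\rangle\le w/30$ for at least nine tenths of the indices.

The event $\mathcal W\cap\mathcal D\cap\mathcal G\cap\mathcal B\cap\{\sigma=1,\ \Xi\le w/300\}$ has probability at least $1/5$. On it, the labels are conditionally independent with means $\frac1{2k}\sum_{j=1}^Jf_j(X_i)$. The $f_j$ are thus exchangeable given this event and the data. With probability at least $9/50$, we therefore have $\langle\hat h,f_1\rangle\le w/30$. By (6), the excess risk is then at least $w/(120k)$. Averaging gives a fixed $f_1$ with this property. ∎

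### B. Axis-Parallel Trees

Trees that split on one band at a time cannot follow an oblique slab, and they lose much less. The upper bound below is the Rademacher–Menshov argument. The lower bound plants the Hilbert kernel that underlies Menshov's example [8].

**Theorem 4 (Trees).** *Let $\mathcal H$ be the axis-parallel trees with at most $L$ leaves, where $L\ge d+1$ and $K\ge2$. For large $N$,*
$$\sup_{\mathcal P(r)}\mathbb E\sup_{h\in\mathcal H}|R(h)-\hat R(h)|=\Theta\big((\log N)^d/\sqrt N\big).$$

*Proof.* Each loss is a sum of at most $LK$ indicators of sets $B\times\{y\}$, with $B$ a box. Apply the randomized quantile transform to each band, using independent randomness at each pixel. This preserves (1), because $N\le n^2$. We may therefore assume that each band is uniform on $[0,1]$.

Let $J=\lceil\log_2N\rceil$. Every box lies between two boxes of the $2^{-J}$ grid whose masses differ by $O(1/N)$. A grid box is a disjoint union of dyadic boxes, at most $2^d$ of each of $(J+1)^d$ shapes. Dyadic boxes of one shape are disjoint, so (1) gives
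$$\mathbb E\max_{B,y}|(P_n-P)(B\times\{y\})|\le\Big(\sum_{B,y}\frac{P(B\times\{y\})}N\Big)^{1/2}=N^{-1/2}.$$
Summing over shapes proves the upper bound.

For the lower bound, let $\nu$ be uniform on $[0,1]^d$. Put $w=N^{-1/(2d)}$ and $\chi(t)=t^{-1}\mathbf 1[w\le|t|\le1/4]$. Then $\|\chi\|_2^2\le2/w$, and $\|\hat\chi\|_\infty\le C$ because the sine integral is bounded. For $z$ uniform on $[1/4,3/4]^d$, set
$$\phi(x)=cN^{-1/2}\prod_{i=1}^d\chi(x_i-z_i).$$
We have $|\phi|\le c$, and may take $\kappa=Cc^2N^{-1/2}$ and, by Plancherel, $\lambda=Cc^2/N$. For small $c$, Lemma 3 applies with $p=0.99$. Use the labels $Y=\varepsilon$ and tile as in Step 2.

The tree $h_z=2\cdot\mathbf 1[x\ge z]-1$ has $d+1$ leaves and true risk $1/2$. In the ideal sample, given $z$, $\sigma$ and the offset, its empirical risk has variance at most $1/N$ and mean
$$\tfrac12-\tfrac\sigma2\langle h_z,\phi\rangle=\tfrac12-\sigma cN^{-1/2}\log^d\frac1{4w}.$$
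The image agrees with the ideal one with probability at least $0.96$. Chebyshev's inequality completes the proof. ∎

### C. Heterogeneous Scenes

Suppose $\Lambda_n$ consists of a fixed number of independent strata, with area fractions $q_k$. Within stratum $k$, the pixels are identically distributed, and the maximal correlations of any pixel with all pixels of the stratum sum to at most $r_k^2$. Risk is averaged over area.

**Theorem 5 (Stratified rate).** *Suppose stratum $k$ is a union of at least ten disjoint $r_k\times r_k$ squares. The minimax expected excess risk for three-class linear classifiers is*
$$\Theta\big((r_*/n)^{2/(d+1)}\big),\qquad r_*=\Big(\sum_kq_kr_k^{2/d}\Big)^{d/2},$$
*with constants depending on $d$ and the number of strata.*

*Proof.* Put $N_k=q_kn^2/r_k^2$. Applying Lemma 2 in each stratum gives the upper bound $C\sum_kq_kN_k^{-1/(d+1)}$.

For the lower bound, fill the squares of one stratum with the sample of Step 1, taking $M=N=N_k$ and $\delta=1/10$. Use independent uniform labels elsewhere. The excess risk is nonnegative, and Steps 3 and 4 bound its mean below by $cq_kN_k^{-1/(d+1)}$. Finally,
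$$q_kN_k^{-1/(d+1)}=n^{-2/(d+1)}\big(q_kr_k^{2/d}\big)^{d/(d+1)},$$
so both the sum and the maximum over $k$ have the stated order. ∎

Under mixing, the ranges combine by their quadratic mean [1]. Here they combine by the power mean of order $2/d$.

## VI. Implications for Spatial Cross-Validation

Separating the folds removes leakage between nearby pixels. The planted slab is present in every fold, so separation does not remove it.

**Corollary 1 (Block holdout).** *Let $K=2$, fix $\alpha\in(0,1/2)$, and let $N$ be large in terms of $d$ and $\alpha$. There is a pairwise super-pixel field on which every classifier has risk exactly $1/2$, and for which the following hold.*

*(i) Fix training and test regions of at least $\alpha n^2$ pixels each, at any separation. With probability at least $0.9$, a linear classifier minimizing the training error has test error at most $1/2-cN^{-1/(d+1)}$.*

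*(ii) The law of the image is within total variation $0.04$ of a mixture of images with mutually independent super-pixels. In each component of the mixture, some linear classifier has true risk at most $1/2-cN^{-1/(d+1)}$.*

*Conversely, on any field in $\mathcal P(r)$, the test error of any learner with values in a polynomial class differs from its risk by at most $C(\alpha N)^{-1/(d+1)}$ in expectation.*

*Proof.* Apply Lemma 3 with $p=0.99$, $\phi=\psi_{\theta'}$ and $w=cN^{-1/(d+1)}$. Set $Y=\varepsilon$ and tile as in Step 2. By (a), every risk is $1/2$. The image agrees with the ideal one on $\mathcal W\cap\mathcal D\cap\mathcal G$, which has probability at least $0.96$. By (6), the best linear risk under the ideal law is at most $1/2-w/30$. This proves (ii).

In the ideal image, the error on a region is a weighted average of independent losses, with weights at most $1/(\alpha N)$. Symmetrization and Sauer's lemma bound its expected uniform deviation over linear classifiers by $C\sqrt{\log N/(\alpha N)}=o(w)$. Applying this to both regions gives (i). The converse is Lemma 2 on the test region. ∎

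*Practical workflow.* By (1), the variogram range gives valid standard errors for a classifier fixed in advance or trained on an independent scene. For axis-parallel trees of fixed size fitted to the same scene, it remains valid up to logarithms. For linear classifiers and networks, a uniform guarantee at sample size $n^2/r^2$ needs an assumption beyond pairs of pixels. By part (ii), no diagnostic computed from the image can reliably exclude our example.

*Worked examples.* A scene with $n=10{,}000$ and $r=20$ has $N=250{,}000$. The quantity $N^{2/(d+1)}$ is about $4{,}000$ for two SAR polarizations, $35$ for six Landsat bands, and $10$ for ten Sentinel-2 bands. These figures omit constants and only illustrate the exponent.

## VII. Discussion

Two notions of effective sample size are in use. One matches the variance of a fixed classifier's error, and the other matches the error of learning. They have the same order for independent super-pixels. Our fields have exactly the same variances, yet the second notion falls from $N$ to $N^{2/(d+1)}$. Experiments that confirm the $n^2/r^2$ scaling of a variance therefore do not by themselves confirm a generalization bound.

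The results have limitations. They are worst-case statements, and we do not claim that natural scenes resemble the planted fields. Constants are not optimized. One exponent also remains undetermined. For two-class linear classification by algorithms that may return nonlinear classifiers, with $d\ge3$, our bounds place the rate between $N^{-1/d}/\log N$ and $N^{-1/(d+1)}$.

## VIII. Conclusion

Two-point information about a $d$-band image with range $r$ certifies $\Theta((n^2/r^2)^{2/(d+1)})$ independent samples for multi-class linear classification, and for every larger polynomial class. Empirical risk minimization attains this rate, and no algorithm improves on it. The $n^2/r^2$ guarantee thus cannot be extended from mixing fields to all fields with the same variograms.
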